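\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\title{First- and Second-Order Differentiability of Generalized Quasiconvex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lloc}{L^{n,1}_{\rm loc}}
\begin{document}
\maketitle

\begin{abstract}
\noindent
Lipschitz functions and quasiconvex functions are differentiable almost everywhere, by the theorems of Rademacher and Crouzeix. We ask whether this remains true for $e$-quasiconvex functions, which include both. We prove that it does for lower semicontinuous functions of $n$ variables whenever the sections $e(\cdot,y)$ of the error belong locally to the Lorentz space $L^{n,1}$. This integrability is optimal, however fast a modulus of $\|x-y\|$ is included as a factor in the error. For errors of quadratic order, the same integrability yields a theorem of Alexandrov type: at almost every noncritical point, the function has an expansion of second order along its level set and of first order across it. This applies, in particular, to every quasiconvex function, continuous or not. Examples show the limits of each result.
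\end{abstract}

\section{Introduction}

Convexity brings regularity with it: a finite convex function on $\R^n$ is differentiable almost everywhere (a.e.) and, by Alexandrov's theorem, has a second-order Taylor expansion a.e. Part of this survives under weaker assumptions. Lipschitz functions are differentiable a.e.\ by Rademacher's theorem, and Crouzeix \cite{Cr} proved the same for quasiconvex functions, which may be discontinuous. Chabrillac and Crouzeix \cite{CC} approached both classes through monotone functions of several variables, a method later carried to Banach spaces (see \cite{BBL,Ra}).

Huang and Fang \cite{HF} relaxed the quasiconvex inequality by a term $t(1-t)e(x,y)$. Alizadeh and Lara \cite{AL} observed that the resulting $e$-quasiconvex functions include all Lipschitz and all quasiconvex functions, and obtained existence theorems and sufficient KKT conditions for them. Dey and Reich \cite{DR} studied quadratic errors under the name of weak quasi-convexity. The gradient and Hessian conditions in these works assume that the derivatives exist. Since the two model subclasses are automatically differentiable a.e., it is natural to ask: \emph{for which errors does $e$-quasiconvexity itself force the existence of derivatives?} As far as we know, this question has not been considered.

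Our first contribution is an answer for the gradient. If $e$ is locally bounded, then every $e$-quasiconvex function is differentiable a.e., which contains the theorems of Rademacher and Crouzeix. For lower semicontinuous functions it suffices that $e(\cdot,y)\in\Lloc$, the space which Stein \cite{St} identified for the gradients of Sobolev functions. For errors $(g(x)+g(y))\,\omega(\|x-y\|)$, modelled on the pointwise inequalities of Haj{\l}asz \cite{Ha}, we show that no weaker condition on the distribution function of $g$ is enough, whatever the positive modulus $\omega$.

Our second contribution concerns the errors $(g(x)+g(y))\|x-y\|^2$. If $g\in\Lloc$, then at almost every $x$ with $\nabla f(x)\ne0$ there is a symmetric matrix $A$ such that
\begin{equation}\label{expansion}
f(x+h)=f(x)+\langle\nabla f(x),h\rangle+\tfrac12\langle Ah,h\rangle
+o\big(|\langle\nabla f(x),h\rangle|+\|h\|^2\big)
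\end{equation}
as $h\to0$. Thus the second-order necessary conditions of \cite{AE,DR} hold a.e.\ with no smoothness assumption. For Sobolev functions, the critical exponent drops from $n$ to $n/2$ on passing to second derivatives (see \cite{CZ}); here it does not drop. The closest result that we know is Krylov's parabolic version of Alexandrov's theorem \cite[Appendix 2]{Kr}, for functions convex in space and monotone in time. It is closely related to the case $e=0$, with the level playing the role of time, although we have not found \eqref{expansion} stated even in that case. When $e\neq0$ the level sets need not be graphs, and our proof does not use Krylov's theorem.

Section \ref{sec:2} fixes the notation and recalls the results that we use. Section \ref{sec:3} reduces $e$-quasiconvexity to one-sided estimates along coordinate directions. Section \ref{sec:4} contains the first-order theorem and its optimality, and Section \ref{sec:5} contains the second-order theorem.

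\section{Preliminaries and Basic Definitions}\label{sec:2}

We write $d_1,\dots,d_n$ for the canonical basis of $\R^n$, $\one:=d_1+\dots+d_n$ and $\R_+:=[0,+\infty[$. The open Euclidean ball is $B(x,r)$, and a cube is a set $Q(x,r):=x+{]-r,r[^n}$. The Lebesgue outer measure of $A$ is $|A|$, and $[G]_A$ is the mean value of $G$ on $A$. Differentiable means Fr\'echet differentiable, and lsc means lower semicontinuous. The letter $C$ denotes constants which may change from line to line.

\subsection{Generalized Convexity}

Throughout, $U\subseteq\R^n$ is nonempty, open and convex, and an \emph{error bifunction} is a symmetric map $e:U\times U\to\R_+$.

\begin{definition}{\rm(\cite[Definition 3.1]{HF})}
A function $f:U\to\R$ is $e$-quasiconvex if, for all $x,y\in U$ and $t\in{]0,1[}$,
\begin{equation}\label{eqcx}
f(tx+(1-t)y)\le\max\{f(x),f(y)\}+t(1-t)e(x,y).
\end{equation}
\end{definition}

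If \eqref{eqcx} holds with $tf(x)+(1-t)f(y)$ in place of the maximum, then $f$ is called $e$-convex. The extended-valued functions of \cite{AL} are covered by taking $U={\rm int}({\rm dom}\,f)$, since their domains are convex and so have null boundary.

We set $S_c(f):=\{x\in U: f(x)\le c\}$ and $f_c:=\max\{f,c\}$. If $f$ is $e$-quasiconvex and differentiable at $x$, then letting $t\to1$ in \eqref{eqcx} gives (compare \cite[Theorem 3.6]{HF})
\begin{equation}\label{grad}
f(y)\le f(x)\ \Longrightarrow\ \langle\nabla f(x),y-x\rangle\le e(x,y).
\end{equation}

\subsection{Differentiability and Lorentz Spaces}

Besides standard measure theory, we use the following results. Part $(a)$ is from \cite{CC}, part $(b)$ is \cite[3.1.9]{Fe}, and parts $(c)$ and $(d)$ are in \cite[Chapter 6]{EG}.

\begin{theorem}\label{known}
$(a)$ {\rm(Chabrillac--Crouzeix)} A real function on a cube which is nonincreasing in each variable is differentiable a.e.

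$(b)$ {\rm(Stepanov)} A real function $G$ on an open set is differentiable at almost every point $s$ at which $G(\sigma)-G(s)=O(\|\sigma-s\|)$ as $\sigma\to s$.

$(c)$ {\rm(Alexandrov)} A finite concave function on $\R^k$ has a second-order Taylor expansion, with remainder $o(\|h\|^2)$, at almost every point.

$(d)$ {\rm(Whitney)} Let $E\subseteq\R^n$ be compact and let $f:E\to\R$, $v:E\to\R^n$ be continuous. If $f(y)-f(x)-\langle v(x),y-x\rangle=o(\|y-x\|)$ uniformly for $x,y\in E$, then some $\varphi\in C^1(\R^n)$ satisfies $\varphi=f$ and $\nabla\varphi=v$ on $E$.
\end{theorem}

For a measurable function $g\ge0$ and a measurable set $A\subseteq\R^n$, put
$$N(g,A):=\int_0^\infty|\{x\in A: g(x)>\lambda\}|^{1/n}\,d\lambda .$$
We write $g\in\Lloc(U)$ if $N(g,A)<+\infty$ for all compact $A\subseteq U$. Recall that $L^p_{\rm loc}\subseteq\Lloc\subseteq L^n_{\rm loc}$ for $p>n$. The quantity $N$ is monotone in both arguments, positively homogeneous in $g$ and subadditive in $A$. A bi-Lipschitz change of variables alters it by at most a constant factor. Moreover, for $M\ge0$,
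\begin{align*}
N(\max\{g_1,g_2\},A)&\le N(g_1,A)+N(g_2,A),\\
N(g+M,A)&\le N(g,A)+M|A|^{1/n}.
\end{align*}
The next two facts are known (see \cite{KKM,St}); we include their short proofs.

\begin{proposition}\label{lorentz}
$(a)$ We have $\int_Ag(z)\|z-a\|^{1-n}dz\le C\,N(g,A)$ for all $a\in\R^n$, where $C$ depends only on $n$.

$(b)$ If $N(g,A_0)<+\infty$, then there is a nonnegative $w\in L^1(A_0)$ such that $N(g,A)^n\le\int_Aw$ for all measurable $A\subseteq A_0$.
\end{proposition}

\begin{proof}
$(a)$: Among sets $D$ of given measure, $\int_D\|z-a\|^{1-n}dz$ is largest for a ball centered at $a$, where it equals $C|D|^{1/n}$. Apply this to $D=A\cap\{g>\lambda\}$ and integrate in $\lambda$.

$(b)$: Let $\theta_A(\lambda):=|A\cap\{g>\lambda\}|$ and $\theta:=\theta_{A_0}$, and restrict all integrals in $\lambda$ to $\{\theta>0\}$. For $\Phi(t):=\int_0^t\theta^{1/n-1}d\lambda$ we have $\int_A\Phi(g)=\int\theta_A\theta^{1/n-1}d\lambda$, which is finite for $A=A_0$. By H\"older's inequality, $w:=N(g,A_0)^{n-1}\Phi(g)$ has the required property.
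\end{proof}

\section{One-Sided Estimates}\label{sec:3}

An $e$-quasiconvex function can increase only at a controlled rate in the direction of a point with a lower value. A projective change of variables turns the directions of $n$ such points into coordinate directions.

\begin{proposition}\label{chart}
Let $f:U\to\R$ be $e$-quasiconvex and $c\in\R$. Let $x_0\in U$ and $y_1,\dots,y_n\in S_c(f)$ be $n+1$ affinely independent points, and define
$$\Pi(s):=\frac{x_0+\sum_is_iy_i}{1+\sum_is_i},\qquad G:=f_c\circ\Pi,\qquad \gamma(s):=2\max_ie(\Pi(s),y_i).$$
Then $\Pi$ is a bi-Lipschitz diffeomorphism of $Q(0,\frac1{2n})$ onto its image. On every cube $Q\subseteq Q(0,\frac1{2n})$ with $\Pi(Q)\subseteq U$, we have
\begin{equation}\label{oneside}
G(s+hd_i)\le G(s)+h\gamma(s)\quad\text{whenever } h>0 \text{ and } s,\,s+hd_i\in Q .
\end{equation}
\end{proposition}

\begin{proof}
The map $\Pi$ is an invertible affine map composed with $s\mapsto s/(1+\sum_js_j)$, whose inverse is $\sigma\mapsto\sigma/(1-\sum_j\sigma_j)$. Furthermore,
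$$\Pi(s+hd_i)=(1-t)\Pi(s)+ty_i,\qquad t=\frac{h}{1+h+\sum_js_j}\le2h .$$
Since $f(y_i)\le c$, relation \eqref{oneside} follows from \eqref{eqcx}.
\end{proof}

In the rest of this section, $Q$ is any cube, and $G:Q\to\R$, $\gamma:Q\to\R_+$ are any functions satisfying \eqref{oneside}. If $\gamma\le k$, then $G(s)-k\sum_is_i$ is nonincreasing in each variable, so $G$ is differentiable a.e.\ by Theorem \ref{known}$(a)$. The following result uses only the finiteness of $\gamma$.

\begin{proposition}\label{baire}
Suppose that $G$ is lsc. Then:
\begin{itemize}
\item[$(a)$] If $Q(s,\eps)\subseteq Q$, then $\{\sigma\in Q(s,\eps):G(\sigma)\le G(s)+\eps\}$ has nonempty interior. Consequently, if $D$ is dense in a neighborhood of $s$, there are $\sigma_j\in D$ with $\sigma_j\to s$ and $G(\sigma_j)\to G(s)$.
\item[$(b)$] There is a cube $Q'\subseteq Q$ on which $G$ is differentiable a.e.
\end{itemize}
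\end{proposition}

\begin{proof}
$(a)$: Assume that $s=0$. For $k=0,\dots,n$ we construct a nonempty open set $V_k\subseteq{]0,\eps[^k}$ such that $G(\sigma,0)\le G(0)+k\eps/n$ for $\sigma\in V_k$. The set $V_0$ is a point. Given $V_k$ with $k<n$, the sets
$$\{\sigma\in V_k:\ G(\sigma,h,0)\le G(0)+(k+1)\eps/n,\ \forall\,h\in{]0,\eps/j[}\},\qquad j\ge1,$$
are closed in $V_k$ because $G$ is lsc, and they cover $V_k$ by \eqref{oneside}. By Baire's theorem one of them has nonempty interior $W$, and we take $V_{k+1}:=W\times{]0,\eps/j[}$. The set $V_n$ proves the first assertion. The second follows from the first and lower semicontinuity.

$(b)$: By Baire's theorem, some set $D=\{\gamma\le k\}$ is dense in a cube $Q'\subseteq Q$. For $s,s+hd_i\in Q'$ with $h>0$, and $\sigma_j$ as in $(a)$,
$$G(s+hd_i)\le\liminf_jG(\sigma_j+hd_i)\le G(s)+hk .$$
Thus \eqref{oneside} holds on $Q'$ with the constant $k$ in place of $\gamma$.
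\end{proof}

The next result is a one-sided form of Stein's theorem \cite{St}. The partial derivatives are controlled only from above, and $G$ may have jumps.

\begin{proposition}\label{stein}
Suppose that $G$ is lsc, $\gamma$ is measurable and $N(\gamma,Q)<+\infty$. Then $G$ is locally integrable and differentiable a.e.\ in $Q$. Moreover, if $Q(s,5r)\subseteq Q$ and $Q^\pm:=Q(s\pm3r\one,r)$, then
\begin{equation}\label{sandwich}
[G]_{Q^+}-C\,N(\gamma,Q(s,5r))\le G(a)\le[G]_{Q^-}+C\,N(\gamma,Q(s,5r))
\end{equation}
for every $a\in Q(s,r)$, where $C$ depends only on $n$.
\end{proposition}

\begin{proof}
(Integrability): The function $G$ is locally bounded below, and $\gamma\in L^1(Q)$. Given $s\in Q$, apply Proposition \ref{baire}$(a)$ at a nearby point $s-\eps\one$. We obtain a cube $Q(\sigma,\delta)$ on which $G$ is bounded, with $\sigma_i<s_i$ for all $i$, and we may take $\delta$ as small as we wish. Move this cube to $Q(s,\delta)$ by $n$ translations along the axes. Integrating \eqref{oneside} at each step shows that $G$ is integrable on $Q(s,\delta)$.

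(Estimate): Let $G_\eps$ and $\gamma_\eps$ be standard mollifications, with $\eps<r$. By \eqref{oneside}, $\partial_iG_\eps\le\gamma_\eps$ on $Q(s,4r)$. If $a\in Q(s,r)$ and $p\in Q^+$, all coordinates of $p-a$ lie in $]r,5r[$. Hence
$$G_\eps(p)-G_\eps(a)\le5nr\int_0^1\gamma_\eps(a+t(p-a))\,dt .$$
Average over $p$ and substitute $z=a+t(p-a)\in Q(s,4r)$. For fixed $z$, the variable $t$ lies between $\|z-a\|/(5\sqrt n\,r)$ and $\|z-a\|/r$. The integral of $t^{-n}$ over this range is at most $Cr^{n-1}\|z-a\|^{1-n}$. Therefore,
$$[G_\eps]_{Q^+}-G_\eps(a)\le C\int_{Q(s,4r)}\frac{\gamma_\eps(z)}{\|z-a\|^{n-1}}\,dz\le C\,N(\gamma,Q(s,5r)),$$
by Proposition \ref{lorentz}$(a)$ applied to the translates of $\gamma$. Letting $\eps\to0$ gives the first inequality in \eqref{sandwich} at the Lebesgue points $a$ of $G$. The second is obtained in the same way from the segments joining $Q^-$ to $a$. Both extend to every $a\in Q(s,r)$ by Proposition \ref{baire}$(a)$.

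(Differentiability): The distribution $\mu:=n\gamma-\sum_i\partial_iG$ is nonnegative, so it is a Radon measure on $Q$, and
$$[G_\eps]_{Q^-}-[G_\eps]_{Q^+}=-\int_{-3r}^{3r}\Big[\sum_i\partial_iG_\eps\Big]_{Q(s+\tau\one,r)}d\tau\le Cr^{1-n}\mu(Q(s,5r)).$$
Let $\eps\to0$, and let $w$ be given by Proposition \ref{lorentz}$(b)$ for $\gamma$. By \eqref{sandwich},
$$\sup_{Q(s,r)}G-\inf_{Q(s,r)}G\le Cr^{1-n}\mu(Q(s,5r))+C\Big(\int_{Q(s,5r)}w\Big)^{1/n}.$$
By the differentiation theorem for measures, the right-hand side is $O(r)$ for almost every $s$. Theorem \ref{known}$(b)$ completes the proof.
\end{proof}

\section{Differentiability Almost Everywhere}\label{sec:4}

We now prove the first-order theorem. As in the quasiconvex case (see \cite{Ra}), one critical level needs separate attention.

\begin{theorem}\label{first}
Let $f:U\to\R$ be $e$-quasiconvex.
\begin{itemize}
\item[$(a)$] If $e(\cdot,y)$ is locally bounded for every $y\in U$, then $f$ is differentiable a.e.\ in $U$.
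\item[$(b)$] If $f$ is lsc and $e(\cdot,y)\in\Lloc(U)$ for almost every $y\in U$, then $f$ is differentiable a.e.\ in $U$.
\item[$(c)$] If $f$ is lsc and $e$ is arbitrary, then $f$ is differentiable a.e.\ in a dense open subset of $U$.
\end{itemize}
\end{theorem}

\begin{proof}
Call a set \emph{flat} if it lies in a hyperplane, and let
$$m:=\inf\{c\in\R:\ S_c(f)\text{ is not flat}\}\in[-\infty,+\infty[ .$$
Any $n+1$ points of $\{f<m\}$ lie in one set $S_c(f)$ with $c<m$, so they are affinely dependent. Hence $\{f<m\}$ lies in a hyperplane $H$.

$(a)$ and $(b)$: Let $Y$ be the set of those $y$ for which $e(\cdot,y)$ has the assumed property. Call $c\in\R$ \emph{admissible} if $S_c(f)\cap Y$ is not flat. We claim that every $c>m$ is admissible. In case $(a)$ this is clear. In case $(b)$, take $c'\in{]m,c[}$ and apply Proposition \ref{chart} at the level $c'$ to $n+1$ affinely independent points of $S_{c'}(f)$. Then $G(0)=c'$, so $S_c(f)$ has nonempty interior by Proposition \ref{baire}$(a)$. Since $|U\setminus Y|=0$, the claim follows.

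Let $c$ be admissible and $x_0\in U$. We can choose $y_1,\dots,y_n\in S_c(f)\cap Y$ as in Proposition \ref{chart}. On a small cube $Q$ centered at $0$, the function $\gamma$ is bounded in case $(a)$, and $N(\gamma,Q)<+\infty$ in case $(b)$. By Theorem \ref{known}$(a)$ or Proposition \ref{stein}, $f_c$ is differentiable a.e.\ near $x_0$. Hence it is differentiable in $U$ outside a null set $Z_c$.

Remove from $U$ the hyperplane $H$ and the sets $Z_c$ for rational $c>m$. If $m$ is admissible, remove also $Z_m$. If $m$ is finite and not admissible, remove $S_m(f)$, which is then null. Let $x$ be a remaining point. If $f(x)>m$, choose a rational $c\in{]m,f(x)[}$. As $f_c$ is continuous at $x$, we have $f=f_c$ near $x$. If $f(x)=m$, then $m$ is admissible and $f=f_m$ on the neighborhood $U\setminus H$ of $x$. In both cases $f$ is differentiable at $x$.

$(c)$: Let $B\subseteq U\setminus H$ be a ball. Either $f\equiv m$ on $B$, or $f(x_0)>c>m$ for some $x_0\in B$ and $c\in\R$. In the latter case $f=f_c$ near $x_0$, and Propositions \ref{chart} and \ref{baire}$(b)$ apply. So in both cases $f$ is differentiable a.e.\ in a nonempty open subset of $B$. Take the union of these subsets over a countable base of such balls.
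\end{proof}

Part $(a)$ gives Crouzeix's theorem for $e=0$ and Rademacher's theorem for $e(x,y)=2L\|x-y\|$. It also covers the upper semicontinuous errors of the existence results in \cite{AL}, and the separately convex errors of \cite[Theorem 3.6]{HF}. By Fubini's theorem, part $(b)$ covers every $e\in L^p_{\rm loc}(U\times U)$ with $p>n$.

\begin{remark}
For $n\ge2$, lower semicontinuity cannot be omitted from $(b)$ or $(c)$. Let $f$ be the characteristic function of a countable dense set $D$ with no three collinear points. Put $e(x,x):=0$ and, for $x\neq y$, let $e(x,y)$ be the sum of $1/(t(1-t))$ over those $t\in{]0,1[}$ with $tx+(1-t)y\in D$. Then $f$ is $e$-convex and nowhere continuous, while each $e(\cdot,y)$ vanishes outside countably many lines.
\end{remark}

The next result shows that $(b)$ and $(c)$ are sharp. Radial spikes are a classical source of counterexamples for Sobolev functions (see \cite{Ca}). The additional observation here is that a downward spike is quasiconvex, so it causes no error at short distances.

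\begin{theorem}\label{sharp}
Let $U$ be bounded and let $Z\subseteq U$ be nonempty, compact and nowhere dense. Let $\omega:\R_+\to\R_+$ be nondecreasing and positive on $]0,+\infty[$, and let $\theta:\R_+\to\R_+$ be nonincreasing with $\int_0^\infty\theta^{1/n}=+\infty$. Then there are a continuous function $f:U\to\R$ and a Borel function $g:U\to\R_+$ such that
\begin{equation}\label{distr}
|\{g>\lambda\}|\le\theta(\lambda),\quad\forall\,\lambda>0,
\end{equation}
$f$ is $e$-quasiconvex for
\begin{equation}\label{gomega}
e(x,y)=(g(x)+g(y))\,\omega(\|x-y\|),
\end{equation}
and $f$ is differentiable at no point of $Z$.
\end{theorem}

\begin{proof}
(Construction): As $Z$ is nowhere dense, there are pairwise disjoint finite sets $A_k\subseteq U\setminus Z$, $k\ge1$, at Hausdorff distance less than $4^{-k}$ from $Z$. Enumerate their union as $a_1,a_2,\dots$, and put $h_j:=2^{-k}$ if $a_j\in A_k$. The points $a_j$ accumulate only on $Z$, so there are pairwise disjoint balls $B(a_j,2\delta_j)\subseteq U\setminus Z$. Set
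$$K_j:=\frac{{\rm diam}\,U}{\omega(\delta_j)},\qquad
\rho_j(\lambda):=\min\Big\{\delta_j,\Big(\frac{2^{-j}\theta(K_j\lambda)}{|B(0,1)|}\Big)^{1/n}\Big\}.$$
The function $\rho_j$ is nonincreasing. It is either constantly $\delta_j$ or eventually equal to the second term, so its integral is infinite. Choose $T_j$ with $\int_0^{T_j}\rho_j=h_j$, and define
\begin{align*}
u_j(x)&:=\int_0^{T_j}\max\{\rho_j(\lambda)-\|x-a_j\|,0\}\,d\lambda,\\
\gamma_j(x)&:=|\{\lambda\in{]0,T_j[}:\ \rho_j(\lambda)>\|x-a_j\|\}|.
\end{align*}
Both vanish outside $B(a_j,\delta_j)$. Let $f:=-\sum_ju_j$, $\gamma:=\sum_j\gamma_j$ and $g:=\sum_jK_j\gamma_j$. The $u_j$ are continuous with disjoint supports and $0\le u_j\le h_j\to0$, so $f$ is continuous. If $K_j\gamma_j(x)>\lambda$, then $\|x-a_j\|<\rho_j(\lambda/K_j)$. Thus $|\{K_j\gamma_j>\lambda\}|\le2^{-j}\theta(\lambda)$, which gives \eqref{distr}.

($e$-quasiconvexity): The integrand defining $u_j$ is nonnegative and $1$-Lipschitz in $x$. Hence $u_j(x)-u_j(z)\le\gamma_j(x)\|z-x\|$, and so $f(z)\le f(x)+\gamma(x)\|z-x\|$. Using this at $x$ and at $y$, we obtain
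\begin{equation}\label{aux}
f(tx+(1-t)y)\le tf(x)+(1-t)f(y)+t(1-t)(\gamma(x)+\gamma(y))\|x-y\|.
\end{equation}
If $x$ and $y$ lie in the same ball $B(a_j,2\delta_j)$, then \eqref{eqcx} holds because $f$ is a nondecreasing function of $\|\cdot-a_j\|$ there. Suppose that they do not. If $\gamma(x)>0$, then $x\in B(a_j,\delta_j)$ for some $j$ and $\|x-y\|\ge\delta_j$. Therefore
$$\gamma(x)\|x-y\|\le g(x)\,\omega(\delta_j)\le g(x)\,\omega(\|x-y\|).$$
The same holds with $x$ and $y$ interchanged, so \eqref{aux} implies \eqref{eqcx}.

(Nondifferentiability): If $x\in Z$, then $f(x)=0$, and for each $k$ some $a\in A_k$ satisfies $\|a-x\|<4^{-k}$ and $f(a)=-2^{-k}$.
\end{proof}

Since $Z$ may have positive measure, Theorems \ref{first} and \ref{sharp} give the following characterization, in which $\omega$ plays no role.

\begin{corollary}\label{iff}
Let $U$ and $\omega$ be as in Theorem \ref{sharp}, and let $\theta:\R_+\to\R_+$ be nonincreasing. The following are equivalent:
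\begin{itemize}
\item[$(a)$] For every measurable $g:U\to\R_+$ satisfying \eqref{distr}, every lsc function which is $e$-quasiconvex with the error \eqref{gomega} is differentiable a.e.
\item[$(b)$] $\int_0^\infty\theta(\lambda)^{1/n}d\lambda<+\infty$.
\end{itemize}
\end{corollary}

For instance, $\theta(\lambda)=((2+\lambda)\log(2+\lambda))^{-n}$ shows that $g\in L^n(U)$ is not sufficient when $n\ge2$.

\section{Second-Order Expansions}\label{sec:5}

In this section the error is of quadratic order. We first study each level set on a compact set of well-behaved points. We then magnify $f$ on boxes of width $r$ and thickness $r^2$, and use \eqref{sandwich} to control it at all the other points.

\begin{theorem}\label{second}
Let $g:U\to\R_+$ be measurable, and let $f:U\to\R$ be $e$-quasiconvex with
$$e(x,y)=(g(x)+g(y))\|x-y\|^2 .$$
Suppose that $g$ is locally bounded, or that $f$ is lsc and $g\in\Lloc(U)$. Then $f$ is differentiable a.e., and for almost every $x$ with $\nabla f(x)\neq0$ there is a symmetric matrix $A$ for which \eqref{expansion} holds and
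\begin{equation}\label{hessian}
\langle\nabla f(x),h\rangle=0\ \Longrightarrow\ \langle Ah,h\rangle\ge-4g(x)\|h\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
By Theorem \ref{first}, $f$ is differentiable a.e., so $f$ and $\nabla f$ are measurable. For $n=1$ we may take $A=0$. Let $n\ge2$, and write $z=(z',z_n)\in\R^{n-1}\times\R$.

\medskip
(Step 1: Localization): By the theorems of Lusin and Egorov, almost all of $\{\nabla f\ne0\}$ is covered by countably many compact subsets $E$ such that $g|_E$ and $\nabla f|_E$ are continuous and
\begin{equation}\label{unif}
\sup_{y\in E}|f(y+h)-f(y)-\langle\nabla f(y),h\rangle|=o(\|h\|).
\end{equation}
Here Egorov's theorem is applied to the functions
$$y\mapsto\sup_{z\in U,\ 0<\|z-y\|<1/k}\frac{|f(z)-f(y)-\langle\nabla f(y),z-y\rangle|}{\|z-y\|},$$
which are lsc on any set on which $f$ and $\nabla f$ are continuous. It suffices to prove the assertion at almost every point of one such $E$.

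By Theorem \ref{known}$(d)$, there is $\varphi\in C^1(\R^n)$ with $\varphi=f$ and $\nabla\varphi=\nabla f$ on $E$. After splitting $E$ and rotating the coordinates, we may assume that $\partial_nf>0$ on $E$ and that $\Psi(z):=(z',\varphi(z))$ is a diffeomorphism on a neighborhood of $E$. For $x\in E$, define the affine function $\ell_x$ and the vector $b(x)\in\R^{n-1}$ by
$$\ell_x(z):=\frac{\langle\nabla f(x),z-x\rangle}{\partial_nf(x)}=z_n-x_n-\langle b(x),z'-x'\rangle .$$
The map $b$ is bounded, and we put $M:=\max_Eg$. By \eqref{grad}, and since $\Psi^{-1}$ is Lipschitz on $\Psi(E)$, there is $K>0$ such that for all $x,y\in E$,
\begin{align}
f(y)\le f(x)&\ \Longrightarrow\ \ell_x(y)\le K\|y-x\|^2,\label{ext}\\
f(y)=f(x)&\ \Longrightarrow\ \|y-x\|\le K\|y'-x'\|.\label{graph}
\end{align}

\medskip
(Step 2: Level sets): For $c\in f(E)$, let $E_c:=\{x':x\in E,\ f(x)=c\}$ and
$$\Gamma_c(\xi):=\min\{x_n+\langle b(x),\xi-x'\rangle+K^3\|\xi-x'\|^2:\ x\in E,\ f(x)=c\}.$$
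The function $\Gamma_c-K^3\|\cdot\|^2$ is concave on $\R^{n-1}$. By \eqref{ext} and \eqref{graph}, $\Gamma_c(y')=y_n$ whenever $y\in E$ and $f(y)=c$. If $\Gamma_c$ is differentiable at such a point $y'$, its gradient is $b(y)$, because the paraboloid indexed by $y$ touches it from above.

Call $x\in E$ \emph{regular} if, for $c=f(x)$, the point $x'$ is a density point of $E_c$ and $\Gamma_c$ has a second-order expansion at $x'$. The set $\Psi(E)$ is compact, and $\Gamma_c(\xi)$ is lsc in $(\xi,c)$ and continuous in $\xi$. Both conditions can therefore be tested with rational radii, increments and approximating matrices, so the regular points form a Borel set. For each $c$, both conditions hold at almost every point of $E_c$, by Lebesgue's density theorem and Theorem \ref{known}$(c)$. Fubini's theorem in the coordinates $\Psi$ shows that almost every $x\in E$ is regular.

At a regular point $x$ there is thus a symmetric matrix $B$ such that
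\begin{equation}\label{level}
\ell_x(y)=-\tfrac12\langle B(y'-x'),y'-x'\rangle+o(\|y'-x'\|^2)
\end{equation}
as $y\to x$ with $y\in E$ and $f(y)=f(x)$.

\medskip
(Step 3: Differentiation along thin boxes): For $x\in E$, let
$$R(x,r):=\{z\in\R^n:\ \|z'-x'\|<r,\ |\ell_x(z)|<r^2\},$$
whose measure is a fixed multiple of $r^{n+1}$. We claim that if $w\ge0$ is integrable in a neighborhood of $E$, then
\begin{equation}\label{boxes}
\lim_{r\to0}r^{-n-1}\int_{R(x,r)\setminus E}w=0\quad\text{for almost every }x\in E .
\end{equation}
The orientation of the boxes varies with $x$. We therefore first prove an engulfing property, like the one used for sections of convex functions (compare \cite{CG}).

Let $E^j$ be the set of those $y\in E$ such that, whenever $0<\|u\|\le1/j$, some $p\in E$ satisfies
\begin{equation}\label{Ej}
f(p)=f(y),\qquad\|p'-y'-u\|\le\tfrac12\|u\|,\qquad\ell_y(p)\ge-j\|u\|^2 .
\end{equation}
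By the density condition and \eqref{level}, every regular point lies in some $E^j$. Fix $j$; in this step the constants depend only on $j$ and the data of Step 1.

Let $x,y\in E^j$, $r\le1/(4j)$ and $z\in R(x,r)\cap R(y,r)$, with $f(y)\le f(x)$, say. For $\beta:=b(y)-b(x)$ and every $q\in\R^n$,
\begin{equation}\label{diff}
|\ell_x(q)-\ell_y(q)-\langle\beta,q'-z'\rangle|=|\ell_x(z)-\ell_y(z)|<2r^2 .
\end{equation}
If $\beta\ne0$, take $p$ as in \eqref{Ej} for $u=4r\beta/\|\beta\|$. Then $\langle\beta,p'-z'\rangle\ge(4r-2r-r)\|\beta\|$, and $\|p-x\|\le Cr$ by \eqref{graph} and the boundedness of $b$. Since $f(p)\le f(x)$, relations \eqref{diff}, \eqref{ext} and \eqref{Ej} give
$$r\|\beta\|-2r^2\le\ell_x(p)-\ell_y(p)\le Cr^2 .$$
Hence $\|\beta\|\le Cr$. By \eqref{diff}, there is a constant $\Lambda$ such that $R(x,r)\subseteq R(y,\Lambda r)$ and $R(y,r)\subseteq R(x,\Lambda r)$.

Given $\eps>0$, let $Z$ be the set of those $x\in E^j$ at which the upper limit in \eqref{boxes} exceeds $\eps$, and let $O$ be a small open neighborhood of $E$. For $x\in Z$, choose $r_x\le1/(8j)$ with $R(x,r_x)\subseteq O$ and $\int_{R(x,r_x)\setminus E}w>\eps r_x^{n+1}$. Select maximal disjoint subfamilies successively in the dyadic ranges of $r_x$, as in Vitali's lemma. This gives countably many disjoint boxes $R(x_i,r_i)$ such that each $R(x,r_x)$ meets one of them with $r_x\le2r_i$. By engulfing at the radius $2r_i$, the boxes $R(x_i,2\Lambda r_i)$ cover $Z$. Thus
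$$|Z|\le C\sum_ir_i^{n+1}\le\frac C\eps\int_{O\setminus E}w .$$
Shrinking $O$ to $E$ gives $|Z|=0$, and \eqref{boxes} is proved.

Apply \eqref{boxes} to $1+w$, where $w$ is given by Proposition \ref{lorentz}$(b)$ for $g$ on a compact neighborhood of $E$ in $U$. Then almost every $x\in E$ is regular and satisfies
\begin{equation}\label{small}
|R(x,r)\setminus E|+N(g,R(x,r)\setminus E)^n=o(r^{n+1}).
\end{equation}
From now on we fix such a point $x$, with $B$ as in \eqref{level} and $a:=\partial_nf(x)>0$.

\medskip
(Step 4: Rescaling): For $0<r\le1$ and $(u,v)\in\R^{n-1}\times\R$, define
$$T_r(u,v):=x+(ru,\ r\langle b(x),u\rangle+r^2v),\qquad P(u,v):=a\big(v+\tfrac12\langle Bu,u\rangle\big),$$
and put $F_r:=(f\circ T_r-f(x))/r^2$ and $g_r:=g\circ T_r$. These functions are defined on any given bounded set once $r$ is small. The affine map $T_r$ has Jacobian $r^{n+1}$ and maps $\{\|u\|<L,\ |v|<L^2\}$ onto $R(x,Lr)$. Its Lipschitz constant is $O(r)$, so $F_r$ is $e_r$-quasiconvex with
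\begin{equation}\label{er}
e_r(\zeta,\xi)=C(g_r(\zeta)+g_r(\xi))\|\zeta-\xi\|^2,
\end{equation}
where $C$ does not depend on $r$. Let
$$W_r:=\{(u,v):\ T_r(u,v)\in E,\ x'+ru\in E_{f(x)}\}.$$
Then $g_r\le M$ on $W_r$. We claim that for every ball $D$, as $r\to0$,
\begin{equation}\label{three}
|D\setminus W_r|\to0,\qquad\limsup N(g_r,D)\le M|D|^{1/n},\qquad\sup_{D\cap W_r}|F_r-P|\to0 .
\end{equation}
The first relation follows from \eqref{small} and the density condition. The second follows from \eqref{small} on splitting $D$ into $D\cap T_r^{-1}(E)$ and its complement. For the third, let $(u,v)\in D\cap W_r$, and take $y\in E$ with $y'=x'+ru$ and $f(y)=f(x)$. Then $T_r(u,v)=y+\tau d_n$, where by \eqref{level}
$$\tau=r^2v-\ell_x(y)=r^2\big(v+\tfrac12\langle Bu,u\rangle\big)+o(r^2).$$
By \eqref{unif}, \eqref{graph} and the continuity of $\nabla f|_E$, we have $f(y+\tau d_n)-f(x)=a\tau+o(r^2)$ uniformly in $(u,v)$. This proves \eqref{three}.

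\medskip
(Step 5: Uniform convergence): We show that $F_r\to P$ uniformly on bounded sets. Let $r_k\to0$ and $\zeta_k\to\zeta$, and write $F_k,g_k,W_k$ for $F_{r_k},g_{r_k},W_{r_k}$. We have to prove that $F_k(\zeta_k)\to P(\zeta)$.

By the first relation in \eqref{three}, there are $\xi_k\to0$ such that both points $\zeta_k\pm\xi_k$ lie in $W_k$ for large $k$. By \eqref{er} and \eqref{three},
$$F_k(\zeta_k)\le\max\{F_k(\zeta_k+\xi_k),F_k(\zeta_k-\xi_k)\}+CM\|\xi_k\|^2\to P(\zeta).$$

For the lower bound, suppose that $F_k(\zeta_k)<c<P(\zeta)$ along a subsequence. The open set $\{P<c\}$ is nonempty because $a>0$. Choose $y_1,\dots,y_n$ in it such that $\zeta,y_1,\dots,y_n$ are affinely independent, and choose $y_i^k\in W_k$ with $y_i^k\to y_i$. For large $k$ we have $F_k(y_i^k)\le c$, so Proposition \ref{chart} applies to $F_k$, the level $c$ and the points $\zeta_k,y_1^k,\dots,y_n^k$. It gives $\Pi_k$, $G_k$ and $\gamma_k$ on $Q:=Q(0,\frac1{2n})$, with
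$$G_k\ge c=G_k(0),\qquad\gamma_k\le C(g_k\circ\Pi_k+M).$$
The maps $\Pi_k$ are uniformly bi-Lipschitz and converge uniformly to a map $\Pi$ with $\Pi(0)=\zeta$. Hence, by \eqref{three}, $G_k\to\max\{P\circ\Pi,c\}$ in measure, and for small $\eta>0$,
$$\limsup_kN(\gamma_k,Q(0,5\eta))\le C\eta,$$
with $C$ independent of $\eta$. If $f$ is lsc, the first inequality in \eqref{sandwich}, taken at the origin, and Fatou's lemma give
\begin{equation}\label{contra}
[P\circ\Pi]_{Q(3\eta\one,\eta)}\le c+C\eta .
\end{equation}
If instead $g$ is locally bounded, then the $\gamma_k$ are uniformly bounded. In that case $n$ applications of \eqref{oneside} give $G_k\le c+C\eta$ on $Q(3\eta\one,\eta)$, and \eqref{contra} follows again. Letting $\eta\to0$ yields $P(\zeta)\le c$, a contradiction.

\medskip
(Step 6: Conclusion): For small $h\neq0$, put $r^2:=\|h'\|^2+|\langle\nabla f(x),h\rangle|/a$. Then $x+h=T_r(u,v)$ with $u=h'/r$ and $v=\langle\nabla f(x),h\rangle/(ar^2)$, so $\|u\|^2+|v|=1$. By Step 5,
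$$f(x+h)-f(x)=r^2P(u,v)+o(r^2)=\langle\nabla f(x),h\rangle+\tfrac a2\langle Bh',h'\rangle+o(r^2).$$
This is \eqref{expansion} with $\langle Ah,h\rangle:=a\langle Bh',h'\rangle$.

Finally, let $\langle\nabla f(x),h\rangle=0$. By the density condition and \eqref{level}, there are $y_t\in E$ with $f(y_t)=f(x)$ and $y_t=x+th+o(t)$ as $t\downarrow0$. By \eqref{level} and \eqref{grad},
$$-\tfrac{t^2}2\langle Ah,h\rangle+o(t^2)=a\,\ell_x(y_t)\le(g(x)+g(y_t))\|y_t-x\|^2 .$$
Dividing by $t^2$ and using the continuity of $g|_E$, we obtain \eqref{hessian}.
\end{proof}

The choice $g\equiv\rho/4$ gives the $\rho$-weakly quasi-convex functions of \cite{DR}, where the Hessian condition is obtained for functions of class $C^2$.

\begin{corollary}
Let $f:U\to\R$ be $e$-quasiconvex with $e(x,y)=\frac\rho2\|x-y\|^2$, $\rho\ge0$. Then $f$ is differentiable a.e., and \eqref{expansion} holds at almost every noncritical point $x$, with $A+\rho I$ positive semidefinite on $\nabla f(x)^\perp$. In particular, this holds with $\rho=0$ for every quasiconvex function.
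\end{corollary}

\begin{remark}
The constant in \eqref{hessian} is attained by $f(x)=-\|x\|^2$ with $g\equiv\frac12$. The integrability of $g$ is optimal in the sense of Corollary \ref{iff}, applied with $\omega(r)=r^2$: below it, even the gradient may fail to exist on a set of positive measure.
\end{remark}

Our last example shows that the other restrictions in Theorem \ref{second} are also needed.

\begin{example}
\begin{itemize}
\item[$(i)$] Let $\phi(t):=\sum_{k\ge1}2^{-3k/2}\lfloor2^kt\rfloor$. This function is nondecreasing, and $\phi'=0$ a.e.\ by Fubini's theorem on series of monotone functions. However, $\phi(t+2^{-k})-\phi(t)\ge2^{-3k/2}$ for all $t$ and $k$. Hence the quasiconvex function $\phi(x_1)$ satisfies \eqref{expansion} at almost no point, so critical points must be excluded. The quasiconvex function $x_1+\phi(x_1)$ has nonzero gradient a.e., and shows that the remainder in \eqref{expansion} cannot be replaced by $o(\|h\|^2)$.

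\item[$(ii)$] The exponent $2$ in the error cannot be lowered. For $1<p<2$, let $\psi(t):=\sum_{k\ge1}2^{-kp}\cos(2^kt)$ and $f(x_1,x_2):=x_2+\psi(x_1)$. The gradient of $f$ never vanishes and is H\"older continuous with exponent $p-1$, so $f$ is $e$-convex with $e(x,y)=C\|x-y\|^p$. If \eqref{expansion} held at $x$, then taking $h=(\tau,-\psi'(x_1)\tau)$ would give
$$|\psi(x_1+\tau)-\psi(x_1)-\psi'(x_1)\tau|\le C\tau^2$$
for small $\tau$, and hence for all $\tau$. Let $\chi$ be a Schwartz function such that $\xi\mapsto\int\chi(s)\exp(i\xi s)\,ds$ is supported in $]\frac12,2[$ and equals $1$ at $\xi=1$. All moments of $\chi$ vanish, so $\int\psi(x_1+2^{-k}s)\chi(s)\,ds=O(4^{-k})$. But this integral has modulus $2^{-kp-1}$. Therefore, \eqref{expansion} holds at no point.
\end{itemize}
\end{example}

\section{Conclusions}

The differentiability shared by Lipschitz and quasiconvex functions extends to lsc $e$-quasiconvex functions, and $L^{n,1}$ is the exact integrability threshold for the error. For quadratic errors, the same condition gives second-order expansions along the level sets. Thus the gradient inequality \eqref{grad} and the Hessian inequality \eqref{hessian} are available a.e.\ without smoothness assumptions. Both are necessary conditions only, since derivatives taken a.e.\ do not detect jumps, and we have not addressed converse statements.

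\end{document}
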